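# A Sharp Hölder Threshold for Bregman Proximal Point Methods on Moving-Set Quasi-equilibrium Problems under a Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osward, Soe and Vetrivel proposed two Bregman proximal point methods for monotone quasi-equilibrium problems in which the equilibrium problems on all the constraint sets share a solution. They proved that cluster points yield projected solutions, but needed strict monotonicity for convergence of the whole sequence. We determine how far this hypothesis can be removed for moving sets $\mathcal Q(x)=m(x)+K$ in $\mathbb R^n$, where $m$ is continuous and $K$ is closed and convex with nonempty interior. The kernel is of class $C^2$, with positive definite Hessian and bounded Bregman level sets.

Assume the Slater condition that the equilibrium problem on each $\mathcal Q(x)$ has an interior solution. Then both methods converge if $n\le4$. For $n\ge5$, they converge if $m$ is Hölder continuous with exponent $(n-3)/(n-2)$. This exponent is optimal: for every $n\ge5$, every smaller exponent and every such kernel, we construct a problem with zero bifunction whose iterates accumulate on a closed curve. Without the Slater condition, convergence holds for $n\le2$. For every $n\ge3$ it can fail with the Euclidean kernel and a Lipschitz $m$.

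*Keywords:* Quasi-equilibrium problem, Bregman distance, Proximal point method, Projected solution, Moving set, Morse–Sard theorem

*2020 MSC:* 49J40, 65K15, 90C33, 52A20

## 1. Introduction

We work in $\mathbb R^n$ with its usual inner product and norm, and $B(x,r)$ denotes a closed ball. Given a convex set $\mathcal Y$ and a bifunction $\mathcal G$, the equilibrium problem $EP(\mathcal G,\mathcal Y)$ of Blum and Oettli [1] asks for $\widetilde y\in\mathcal Y$ with $\mathcal G(\widetilde y,z)\ge0$ for all $z\in\mathcal Y$. Its solution set is written $S_{EP}(\mathcal G,\mathcal Y)$.

In a quasi-equilibrium problem, the constraint set is the value of a map $\mathcal Q:\mathcal C\rightrightarrows\mathbb R^n$ at the unknown point. If $\mathcal Q$ takes values outside $\mathcal C$, classical solutions may not exist. Aussel et al. [2] and Cotrina and Zúñiga [3] therefore studied projected solutions, that is, points $\widetilde x$ obtained by projecting a solution of $EP(\mathcal G,\mathcal Q(\widetilde x))$ onto $\mathcal C$.

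Santos and Souza [4] extended the proximal point method to quasi-equilibrium problems, and Bregman versions followed in [5, 6]. In 2025, Aussel et al. [7] adapted the method to projected solutions.

More recently, Osward, Soe and Vetrivel [8] proposed two Bregman methods for projected solutions. As in [4, 7], their analysis assumes that

$$S^*:=\bigcap_{x\in\mathcal C}S_{EP}(\mathcal G,\mathcal Q(x))\neq\varnothing. \tag{1.1}$$

For monotone $\mathcal G$, they show that every cluster point yields a projected solution [8, Theorems 3.4 and 3.10]. A cluster point need not lie in $S^*$, so Opial's argument does not apply. Convergence of the whole sequence is obtained for strictly monotone $\mathcal G$ [8, Corollary 3.5]. This is a severe restriction. It excludes every bifunction $f(y)-f(x)$, and together with (1.1) it forces all the problems $EP(\mathcal G,\mathcal Q(x))$ to have the same unique solution.

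On the other hand, the classical model of a variable constraint is the moving set $\mathcal Q(x)=m(x)+K$. The contraction methods of Nesterov and Scrimali [9] and of [7, Theorem 2] converge for this model under strong monotonicity, provided that $m$ has a small Lipschitz constant.

Motivated by the gap left in [8], we ask when its methods converge for moving sets and merely monotone bifunctions. We keep (1.1), take $K$ with nonempty interior and $m$ continuous, and use the smooth nondegenerate kernels of Definition 2.1. Let (S) be the condition that each $EP(\mathcal G,\mathcal Q(x))$ has a solution in $\operatorname{int}\mathcal Q(x)$, and put

$$\alpha_n=\frac{n-3}{n-2}\qquad(n\ge5).$$

We prove the following.

1. Under (S), the iterates converge if $n\le4$, or if $n\ge5$ and $m$ is locally $\alpha_n$-Hölder. In particular, under (S), any Lipschitz $m$ gives convergence in every dimension (Theorem 3.3).
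2. For every $n\ge5$, every $\alpha<\alpha_n$ and every such kernel, convergence can fail under (S) with an $\alpha$-Hölder $m$. This happens even with $\mathcal G=0$ and an arbitrarily small Hölder constant (Theorem 4.3).
3. Without (S), the iterates converge if $n\le2$ (Theorem 3.3). For $n\ge3$, they can diverge with the Euclidean kernel and a Lipschitz $m$ (Example 4.4).

Nonconvergent sequences are known in neighboring settings. Bauschke and Noll [10] gave one for alternating projections onto nonconvex sets. Brito et al. [11, Section 4.4] gave a planar proximal sequence for a nonmonotone operator that is star-monotone at a single zero. In our examples the bifunction is monotone, and all constraint sets are translates of one convex body.

The threshold comes from a Morse–Sard phenomenon for segments in the boundary of $K$, whose directions were studied by Ewald, Larman and Rogers [12]. Pavlica and Zajíček [13] related these directions to differences of convex functions on $\mathbb R^{n-2}$. For such functions the Morse–Sard theorem holds in the plane [14], which is the analogue of our case $n\le4$. Lemma 2.2 is a standard density argument of the kind used by Bates [15], and Lemma 2.3 uses Minty's parametrization of monotone sets [16]. The curve in Section 4.1 is in the spirit of Whitney's arc of critical points [17]. To our knowledge, its construction up to the optimal Hölder exponent and the resulting convergence threshold are new.

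Section 2 collects the tools. Section 3 states the algorithm and proves convergence. Section 4 contains the counterexamples, and Section 5 concludes.

## 2. Preliminaries

We write $N_K(u)$ for the normal cone of a closed convex set $K$ at $u\in K$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.1. Bregman distances and projections

Let $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, with domain $\mathcal D$ and $\operatorname{int}\mathcal D\ne\varnothing$. Its Bregman distance is $d_\psi(z,y)=\psi(z)-\psi(y)-\langle\nabla\psi(y),z-y\rangle$.

**Definition 2.1.** *The kernel $\psi$ is admissible if:*

*(A1) the sublevel sets of $d_\psi(z,\cdot)$ in $\operatorname{int}\mathcal D$ are bounded for every $z\in\operatorname{int}\mathcal D$;*

*(A2) $\psi$ is $C^2$ on $\operatorname{int}\mathcal D$, with positive definite Hessian.*

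The squared norm and the Boltzmann–Shannon and Burg entropies used in [8] are admissible. By (A2), $d_\psi(z,y)\ge c\|z-y\|^2$ on each compact subset of $\operatorname{int}\mathcal D$. We also use the three-point identity

$$\langle\nabla\psi(w)-\nabla\psi(y),z-w\rangle=d_\psi(z,y)-d_\psi(z,w)-d_\psi(w,y). \tag{2.1}$$

Let $\mathcal C\subset\operatorname{int}\mathcal D$ be nonempty, closed and convex. The Bregman projection $x=P^\psi_{\mathcal C}(y)$ minimizes $d_\psi(\cdot,y)$ over $\mathcal C$. It is characterized by

$$x\in\mathcal C,\qquad \nabla\psi(y)-\nabla\psi(x)\in N_{\mathcal C}(x). \tag{2.2}$$

We abbreviate $P=P^\psi_{\mathcal C}$.

**Definition 2.2.** [8] *A point $\widetilde x\in\mathcal C$ is a Bregman projected solution if $\widetilde x=P\widetilde y$ for some $\widetilde y\in S_{EP}(\mathcal G,\mathcal Q(\widetilde x))$.*

**Lemma 2.1.** *If $\psi$ is admissible, then $P$ is locally Lipschitz on $\operatorname{int}\mathcal D$.*

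*Proof.* For $x=Py$ and $x'=Py'$, (2.2) gives

$$\langle\nabla\psi(x)-\nabla\psi(x'),x-x'\rangle\le\langle\nabla\psi(y)-\nabla\psi(y'),x-x'\rangle .$$

By (A2), the left side is at least $c\|x-x'\|\min\{1,\|x-x'\|\}$, uniformly for $x$ in a compact subset of $\mathcal C$. This gives continuity first, and then the local Lipschitz bound. □

### 2.2. Two results of Morse–Sard type

**Lemma 2.2.** *Let $d\ge2$ and $F\subset\mathbb R$. Suppose that a bounded map $z:F\to\mathbb R^d$ satisfies $|s-t|\le C\|z(s)-z(t)\|^d$ for all $s,t\in F$. Then $F$ has measure zero.*

*Proof.* The map $z(s)\mapsto s$ extends to a function $f$ on the compact set $A=\overline{z(F)}$, with $|f(a)-f(b)|\le C\|a-b\|^d$. Covering by cubes shows that $f$ maps null sets to null sets. It remains to treat the set $A'$ of density points of $A$.

Fix $N\in\mathbb N$ and $a\in A'$. If $b\in A$ is close enough to $a$, then each point dividing $[a,b]$ into $N$ equal parts lies within $\|a-b\|/N$ of $A$. Chaining through these nearby points gives

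$$|f(a)-f(b)|\le CN(3/N)^d\|a-b\|^d .$$

Let $A_j$ be the set of $a\in A'$ for which this holds for all $b\in A\cap B(a,1/j)$. Cut a fixed cube containing $A$ into congruent cubes of diameter at most $1/j$. This shows that $f(A_j)$ has outer measure at most $C'N^{1-d}$, with $C'$ independent of $j$ and $N$. The sets $A_j$ increase to $A'$, so the same bound holds for $f(A')$. Let $N\to\infty$. □

**Lemma 2.3.** *Let $K\subset\mathbb R^n$ be closed and convex. Let $u,v:[0,L]\to K$ be continuous, with $y=u-v$ Lipschitz and nowhere zero. Assume that $n\le4$, or that $n\ge5$ and $v$ is $\alpha_n$-Hölder. Let $E$ be the set of $s$ at which $\dot y(s)$ exists and some $\nu(s)\in N_K(u(s))$ satisfies*

$$\langle\nu(s),y(s)\rangle=0,\qquad\langle\nu(s),\dot y(s)\rangle\ne0 .$$

*Then $E$ has measure zero.*

*Proof.* The set $E$ is empty if $n=1$, so let $n\ge2$. For $s\in E$, choose a nonzero coordinate of $y(s)$. By orthogonality, $\nu(s)$ has a nonzero coordinate with a different index, which we scale to $\pm1$.

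Hence $E$ is a countable union of sets $F$ of the following kind. After a permutation of the coordinates, $\nu_{n-1}$ is constant on $F$, and there is $\kappa>0$ with

$$|y_n(s)|\ge\kappa,\qquad\|\nu(s)\|\le1/\kappa,\qquad|\langle\nu(s),y(t)\rangle|\ge\kappa|s-t|\qquad(s,t\in F).$$

Put $g=u+v$. After subdividing, we may also assume that $g_n$ varies by at most $\kappa/2$ on $F$.

Since $\langle\nu(s),y(s)\rangle=0$, the vector $\nu(s)$ is normal to $K$ at $v(s)$ too. Thus both inner products on the right side of

$$\langle\nu(s),y(t)\rangle=\langle\nu(s),u(t)-u(s)\rangle-\langle\nu(s),v(t)-v(s)\rangle$$

are nonpositive. It follows that $|\langle\nu(s),y(t)\rangle|\le\langle\nu(s),g(s)-g(t)\rangle$.

Fix $s_0\in F$, and define $\beta=(g_n-g_n(s_0))/y_n$ and $h=g-\beta y$ on $F$. Then $|\beta|\le1/2$, the coordinate $h_n$ is constant, and

$$\langle\nu(s),h(s)-h(t)\rangle=\langle\nu(s),g(s)-g(t)\rangle+\beta(t)\langle\nu(s),y(t)\rangle\ge\tfrac\kappa2|s-t| .$$

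Add the same inequality with $s$ and $t$ exchanged. As $\nu_{n-1}$ and $h_n$ are constant, we obtain

$$\kappa|s-t|\le\langle\nu'(s)-\nu'(t),h'(s)-h'(t)\rangle, \tag{2.3}$$

where primes denote the first $n-2$ coordinates.

If $n\le4$, the right side is at most $\frac14\|z(s)-z(t)\|^2$, where $z=\nu'+h'\in\mathbb R^{n-2}\subset\mathbb R^2$. If $n\ge5$, then $h$ is $\alpha_n$-Hölder on $F$, and (2.3) gives $|s-t|\le C\|\nu'(s)-\nu'(t)\|^{n-2}$. In both cases $F$ is null by Lemma 2.2. □

## 3. Projected Solutions of Moving-Set Problems

Let $\mathcal M$ be the closed convex hull of $\mathcal Q(\mathcal C)$. Our standing assumptions are as follows.

(H1) $\psi$ is admissible, $\mathcal C$ is nonempty, closed and convex, and $\mathcal C,\mathcal M\subset\operatorname{int}\mathcal D$.

(H2) $\mathcal G:\mathcal M\times\mathcal M\to\mathbb R$ is continuous, convex in its second argument, zero on the diagonal, and monotone: $\mathcal G(y,z)+\mathcal G(z,y)\le0$.

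(H3) $\mathcal Q(x)=m(x)+K$, where $m:\mathcal C\to\mathbb R^n$ is continuous and $K$ is closed and convex with nonempty interior.

(H4) $S^*\ne\varnothing$.

We fix $y^*\in S^*$. The Slater condition is assumed only where stated.

(S) $S_{EP}(\mathcal G,\mathcal Q(x))\cap\operatorname{int}\mathcal Q(x)\ne\varnothing$ for every $x\in\mathcal C$.

The interior solution in (S) may depend on $x$. The condition is automatic when $\mathcal G=0$.

---

**Algorithm 3.1** (The Bregman proximal point method of [8], without a stopping test)

**Step 0:** Choose $y^0\in\mathcal M$ and a bounded sequence $\{\gamma_k\}\subset(0,\infty)$. Set $k=0$.

**Step 1:** Set $x^k=Py^k$.

**Step 2:** Find $y^{k+1}\in\mathcal Q(x^k)$ such that

$$\mathcal G(y^{k+1},z)+\gamma_k\langle\nabla\psi(y^{k+1})-\nabla\psi(y^k),z-y^{k+1}\rangle\ge0\quad\text{for all }z\in\mathcal Q(x^k). \tag{3.1}$$

Increase $k$ by one and return to Step 1.

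---

**Remark 3.1.**

1. Problem (3.1) has at most one solution: add the inequalities for two solutions and use monotonicity. Solvability is discussed in [8, Remark 3.1]. Our convergence results apply to any sequence satisfying (3.1), and our examples exhibit the sequence.
2. The separable method [8, Algorithm 3.2] requires $y^{k+1}$ to minimize $\mathcal G(y^{k+1},\cdot)+\gamma_kd_\psi(\cdot,y^k)$ over $\mathcal Q(x^k)$. Both summands are convex and the second is differentiable, so this is equivalent to (3.1). The two methods of [8] thus generate the same sequence, and all results below cover both.

### 3.1. Convergence Analysis

Assume (H1)–(H4), let $\{y^k\}$ be generated by Algorithm 3.1, and put $S_0=S_{EP}(\mathcal G,\mathcal M)$. We first refine [8, Proposition 3.3 and Theorem 3.4] by keeping track of the normal vectors.

**Proposition 3.1.** *There are $a_k\in N_{\mathcal Q(x^k)}(y^{k+1})$ such that*

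$$\mathcal G(y^{k+1},z)+\gamma_k\langle\nabla\psi(y^{k+1})-\nabla\psi(y^k)+a_k,z-y^{k+1}\rangle\ge0\quad(z\in\mathcal M), \tag{3.2}$$

$$d_\psi(z,y^{k+1})+d_\psi(y^{k+1},y^k)\le d_\psi(z,y^k)+\langle a_k,z-y^{k+1}\rangle\quad(z\in S_0\cup S^*). \tag{3.3}$$

*Moreover:*

*(i) $d_\psi(y^*,y^k)$ is nonincreasing, $\{y^k\}$ is bounded, and $y^{k+1}-y^k\to0$;*

*(ii) the numbers $\langle a_k,y^{k+1}-y^*\rangle$ are nonnegative and summable;*

*(iii) every cluster point $\bar y$ solves $EP(\mathcal G,\mathcal Q(P\bar y))$.*

*Proof.* The left side of (3.1) is a convex function of $z\in\mathcal M$, minimized over $\mathcal Q(x^k)$ at $y^{k+1}$. Since $\mathcal Q(x^k)\subset\mathcal M$ has nonempty interior, the subdifferential sum rule gives (3.2). For $z\in S_0\cup S^*$, monotonicity gives $\mathcal G(y^{k+1},z)\le0$. Then (3.3) follows from (2.1).

Take $z=y^*\in\mathcal Q(x^k)$ in (3.3) and sum over $k$. Together with (A1) and (A2), this gives (i) and (ii).

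If $y^{k_j}\to\bar y$, then $y^{k_j+1}\to\bar y$ and $x^{k_j}\to P\bar y$, so $\bar y\in\mathcal Q(P\bar y)$. Each $z\in\operatorname{int}\mathcal Q(P\bar y)$ lies in $\mathcal Q(x^{k_j})$ for large $j$, and (3.1) yields $\mathcal G(\bar y,z)\ge0$. Continuity gives (iii). □

Next we show that a nonconvergent sequence traces out a Lipschitz arc of the kind considered in Lemma 2.3.

**Proposition 3.2.** *Suppose that $\{y^k\}$ does not converge. Suppose also that, for some cluster point $\bar y$, the problem $EP(\mathcal G,\mathcal Q(P\bar y))$ has a solution $\bar z\in\operatorname{int}\mathcal Q(P\bar y)$. Then there is a Lipschitz curve of cluster points $y:[0,L]\to\mathcal M\setminus\{y^*\}$, with $L>0$, such that for almost every $s$ the set*

$$\mathcal N(s)=\{\nu\in N_{\mathcal Q(Py(s))}(y(s)):\ \|\nu\|=1,\ \langle\nu,y(s)-y^*\rangle=0\}$$

*contains a vector $\nu$ with $\langle\nu,\dot y(s)\rangle<0$.*

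*Proof.* **Step 1: a continuum of cluster points.** The point $\bar z$ is a local, hence global, minimizer of $\mathcal G(\bar z,\cdot)$ on $\mathcal M$. Thus $\bar z\in S_0$.

Choose $r_0,r>0$ such that $B(\bar z,r_0)\subset\mathcal Q(Py)$ for all $y\in\mathcal M\cap B(\bar y,2r)$, and such that infinitely many iterates lie outside $B(\bar y,r)$. Put $\tau(y)=d_\psi(\bar z,\bar y)-d_\psi(\bar z,y)$. If $y^k\in B(\bar y,2r)$, then $\langle a_k,\bar z-y^{k+1}\rangle\le-r_0\|a_k\|$, and (3.3) gives

$$r_0\|a_k\|\le\tau(y^{k+1})-\tau(y^k). \tag{3.4}$$

The right side tends to zero. Passing to the limit in (3.2), we see that every cluster point in $B(\bar y,r)$ belongs to $S_0$.

Take $y^{k_j}\to\bar y$ in $B(\bar y,r)$, and let $l_j$ be the largest index with $y^{k_j},\dots,y^{l_j}\in B(\bar y,r)$. Along a subsequence, the sets $\{y^k:k_j\le k\le l_j\}$ converge in the Hausdorff metric to a compact set $\Gamma\subset S_0$ of cluster points. Since the steps tend to zero, $\Gamma$ is connected and contains both $\bar y$ and a point at distance $r$ from $\bar y$. Also $y^*\notin\Gamma$, for otherwise Proposition 3.1(i) would give $y^k\to y^*$.

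**Step 2: parametrization.** Let $z,z'\in\Gamma$ with $\tau(z)\le\tau(z')$. Choose $p_j,q_j\in[k_j,l_j]$ with $y^{p_j}\to z$ and $y^{q_j}\to z'$. If $\tau(z)<\tau(z')$, then (3.4) gives $p_j\le q_j$ for large $j$. In the case of equality, we arrange this by passing to a subsequence and, if needed, exchanging $z$ and $z'$. Summing (3.3) and (3.4), we get

$$c\|z-z'\|^2\le\sum_{k=p_j}^{q_j-1}\langle a_k,z-y^{k+1}\rangle+o(1),\qquad r_0\sum_{k=p_j}^{q_j-1}\|a_k\|\le\tau(z')-\tau(z)+o(1). \tag{3.5}$$

In particular, $\tau$ is injective on $\Gamma$. It is therefore a homeomorphism from $\Gamma$ onto an interval $[0,L]$ with $L>0$. Let $y(\cdot)$ be its inverse. Since $\tau$ is Lipschitz on $\Gamma$, we have $|t-s|\le C\|y(t)-y(s)\|$.

**Step 3: normals.** Apply (3.5) to $z=y(s)$ and $z'=y(t)$, where $s<t$. By Proposition 3.1(ii), there are positive $\eta_j\to0$ with

$$\sum_{k\ge k_j}\langle a_k,y^{k+1}-y^*\rangle\le\eta_j^2 .$$

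The indices with $\langle a_k,y^{k+1}-y^*\rangle>\eta_j\|a_k\|$ contribute at most $\eta_j$ to $\sum\|a_k\|$. They can therefore be removed from (3.5). Some remaining index then has $a_k\ne0$ and

$$\Big\langle\frac{a_k}{\|a_k\|},y(s)-y^{k+1}\Big\rangle\ge cr_0\frac{\|y(t)-y(s)\|^2}{t-s}-o(1).$$

Pass to a convergent subsequence and use the closedness of the graph of $N_K$. We obtain $\sigma\in[s,t]$ and $\nu\in\mathcal N(\sigma)$ with

$$\langle\nu,y(s)-y(\sigma)\rangle\ge cr_0\frac{\|y(t)-y(s)\|^2}{t-s}\ge c'(t-s), \tag{3.6}$$

where $c,c'$ do not depend on $s,t$.

Let $t'\in(s,t]$ maximize $\|y(\cdot)-y(s)\|$ on $[s,t]$. The first inequality of (3.6), applied to $s$ and $t'$, gives $\|y(t')-y(s)\|\le(t'-s)/(cr_0)$. Hence $y(\cdot)$ is Lipschitz.

If $\dot y(s)$ exists, the left side of (3.6) equals $-(\sigma-s)\langle\nu,\dot y(s)\rangle+o(t-s)$. So $\langle\nu,\dot y(s)\rangle\le-c'/2$ for $t$ close to $s$. Let $t\downarrow s$ and use the closedness of the graph of $\mathcal N$. □

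**Theorem 3.3.** *Assume (H1)–(H4) and one of the following:*

*(a) $n\le2$;*

*(b) (S) holds and $n\le4$;*

*(c) (S) holds, $n\ge5$, and $m$ is locally Hölder with exponent $\alpha_n=(n-3)/(n-2)$.*

*Then the sequences $\{y^k\}$ and $\{x^k\}$ of Algorithm 3.1 converge, and $\lim x^k$ is a Bregman projected solution.*

*Proof.* By Lemma 2.1 and Proposition 3.1(iii), it suffices to show that $\{y^k\}$ converges. Suppose it does not. In cases (b) and (c), Proposition 3.2 applies directly.

It also applies in case (a). The cluster set is connected and has more than one point, so it is uncountable. The function $d_\psi(y^*,\cdot)$ is constant on this set and, by (A2), strictly increasing along rays from $y^*$. Hence the cluster points lie on uncountably many such rays.

For $n\le2$, the boundary of $K$ contains segments in at most countably many directions. So for some cluster point $\bar y$, the segment $[y^*,\bar y]\subset\mathcal Q(P\bar y)$ meets $\operatorname{int}\mathcal Q(P\bar y)$. Both endpoints solve $EP(\mathcal G,\mathcal Q(P\bar y))$. By Minty's lemma [1], the solution set equals the convex set

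$$\{z\in\mathcal Q(P\bar y):\mathcal G(w,z)\le0\text{ for all }w\in\mathcal Q(P\bar y)\}.$$

Thus there is an interior solution.

In all three cases, take the curve of Proposition 3.2 and put

$$u(s)=y(s)-m(Py(s)),\qquad v(s)=y^*-m(Py(s)).$$

These are continuous curves in $K$, and $u-v$ is Lipschitz and nowhere zero. In case (c), $v$ is $\alpha_n$-Hölder by Lemma 2.1. By Proposition 3.2, the set $E$ of Lemma 2.3 has full measure in $[0,L]$. This contradicts that lemma. □

## 4. Counterexamples

We identify the first two coordinates of a Euclidean space with $\mathbb C$, and we write $|s|_{\mathbb T}=\operatorname{dist}(s,2\pi\mathbb Z)$.

### 4.1. A closed Hölder curve in convex position

We need a curve that moves away from a supporting hyperplane at each of its points, at a rate at least linear in the parameter. Such a curve cannot be differentiable anywhere. We first build it as a graph, with coordinates in $\mathbb R^d$ indexed by $0,\dots,d-1$.

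**Lemma 4.1.** *Let $d\ge3$ and $\frac12\le\alpha<1-\frac1d$. For every sufficiently large odd integer $\lambda$, there are $w,p:\mathbb R\to\mathbb R^d$, $\phi:\mathbb R\to\mathbb R$ and $c>0$ such that:*

*(i) $w_0(s)-s$, $w_1,\dots,w_{d-1}$, $\phi$ and $p$ have period $2/\lambda$, and $|w_0(s)-s|\le1/\lambda$;*

*(ii) on bounded intervals, $w$ and $\phi$ are $\alpha$-Hölder and $p$ is Riemann integrable;*

*(iii) for all $s,t\in\mathbb R$,*

$$\phi(t)-\phi(s)-\langle p(s),w(t)-w(s)\rangle\ge c|t-s|-\lambda(w_0(t)-w_0(s))^2 .$$

*Proof.* Put $\mu=8\lambda^{2-d}$, and take $\lambda$ so large that

$$\mu\le\tfrac12,\qquad\lambda^{\alpha-1}+\mu\lambda^{d\alpha-1}\le\tfrac14 . \tag{4.1}$$

The first condition uses $d\ge3$, and the second uses $\alpha<1-1/d$.

Call the intervals $[l/\lambda,(l+1)/\lambda]$, $l\in\mathbb Z$, *cells*, and let $I(s)$ be the cell with $l=\lfloor\lambda s\rfloor$. The map $T(s)=\operatorname{dist}(\lambda s,2\mathbb Z)$ sends each cell affinely onto $[0,1]$. It satisfies $T(0)=0$ and, since $\lambda$ is odd, $T(1-s)=1-T(s)$.

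**Step 1: the coordinates.** Let $\mathcal W$ be the set of continuous $W:[0,1]\to[0,1]$ with $W(0)=0$ and $W(1-x)=1-W(x)$. For $W\in\mathcal W$, define

$$V=(1-\mu)W+\mu\,W\circ T^{d-1}\in\mathcal W,\qquad(\Phi W)(s)=(T|_{I(s)})^{-1}\big(V(Ts)\big)\quad(s\in\mathbb R).$$

The function $\Phi W$ is continuous, maps each cell into itself and fixes its endpoints. Its restriction to $[0,1]$ lies in $\mathcal W$, and $\Phi$ is a $1/\lambda$-contraction of $\mathcal W$ in the uniform norm.

Suppose that $W$ has $\alpha$-Hölder constant $H$. By (4.1), $\Phi W$ has constant at most $H/4$ on each cell, and hence at most $H/2+1$ on $[0,1]$. Iterating from the identity, we see that the fixed point $W$ has constant at most $2$.

Extend it to $\mathbb R$ by $W=\Phi W$, and put $w_j=W\circ T^j$ for all $j\ge0$. Then $w_j(s)\in I(T^js)$ and

$$T(w_j)=(1-\mu)w_{j+1}+\mu w_{j+d}. \tag{4.2}$$

The map $w=(w_0,\dots,w_{d-1})$ has the properties required in (i) and (ii).

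**Step 2: separation.** We claim that $W(x)\ge2^{-d}x$ on $[0,1]$. For $x\ge1/\lambda$, we have $W(x)\ge\lfloor\lambda x\rfloor/\lambda\ge x/2$. For $x\le1/\lambda$,

$$\lambda W(x)=(1-\mu)W(\lambda x)+\mu W(T^dx).$$

Dropping the last term and iterating proves the claim for $x\ge\lambda^{-d}$. For $x\le\lambda^{-d}$, we have $T^dx=\lambda^dx\ge\lambda x$. The same identity then extends the claim from $[\lambda^{-k},1]$ to $[\lambda^{-k-1},1]$ for each $k\ge d$.

With $c_1=2^{-d-1}$, it follows that $V(x)\ge c_1x$ and, by symmetry, $1-V(x)\ge c_1(1-x)$. Hence $|W(x)-a|\ge c_1|x-a|$ for all $x\in\mathbb R$ and both endpoints $a$ of $I(x)$. Consequently,

$$\operatorname{dist}(W(x),I)\ge c_1\operatorname{dist}(x,I)\quad\text{for every cell }I .$$

Comparing $t$ with its nearest point in $I(s)$ gives

$$|t-s|\le2\operatorname{dist}(t,I(s))+\lambda^{-1}|Tt-Ts| .$$

Iterating this inequality and using the previous one, we obtain

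$$c_1|t-s|\le2\sum_{j\ge0}\lambda^{-j}\operatorname{dist}\big(w_j(t),I(T^js)\big). \tag{4.3}$$

**Step 3: supporting slopes.** Let $q$ be the piecewise affine interpolant of $\lambda x^2$ at the cell endpoints. Its slope on the $l$-th cell is $2l+1$. Fix $s$, and let $b_j$ and $\lambda\sigma_j$ be the slopes of $q$ and $T$ on $I(T^js)$. Then $\sigma_j=\pm1$, and $|b_j|\le3\lambda$ for $j\ge1$.

Given $t$, put $\Delta_j=w_j(t)-w_j(s)$ and

$$R_j=q(w_j(t))-q(w_j(s))-b_j\Delta_j,\qquad F_j=\frac{T(w_j(t))-T(w_j(s))}{\lambda}-\sigma_j\Delta_j .$$

As functions of $w_j(t)$, both expressions vanish on $I(T^js)$. Away from that cell, the first grows with slope at least $2$, and the second is $2$-Lipschitz. Thus

$$|F_j|\le2\operatorname{dist}\big(w_j(t),I(T^js)\big)\le R_j .$$

By (4.3), the finite sum $R=\sum_j\lambda^{-j}R_j$ satisfies $R\ge c_1|t-s|$.

By (4.2) and the choice of $\mu$, the numbers $X_j=\lambda^{-j}\Delta_j$ satisfy

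$$X_{j+d}=\frac1{8\lambda}\big(\sigma_jX_j-(1-\mu)X_{j+1}+\lambda^{-j}F_j\big).$$

Let $e_0,\dots,e_{d-1}$ be the standard basis. Define vectors that depend only on $s$ by

$$\ell_j=\lambda^{-j}e_j\quad(j<d),\qquad\ell_{j+d}=\frac1{8\lambda}\big(\sigma_j\ell_j-(1-\mu)\ell_{j+1}\big)\quad(j\ge0).$$

By induction, $\|\ell_j\|\le(4\lambda)^{-\lfloor j/d\rfloor}$. The errors $E_j=X_j-\langle\ell_j,w(t)-w(s)\rangle$ are absolutely summable and vanish for $j<d$. Subtracting the two recursions gives

$$\sum_j|E_j|\le\frac1{4\lambda}\sum_j|E_j|+\frac R{8\lambda},\qquad\text{so}\qquad\sum_j|E_j|\le\frac R{4\lambda}.$$

Set $\widetilde\phi=\sum_j\lambda^{-j}q(w_j)$ and $\widetilde p(s)=\sum_jb_j\ell_j$. Then

$$\widetilde\phi(t)-\widetilde\phi(s)-\langle\widetilde p(s),w(t)-w(s)\rangle=R+\sum_{j\ge d}b_jE_j\ge\frac R4\ge\frac{c_1}4|t-s| .$$

Therefore (iii) holds with $\phi=\widetilde\phi-\lambda w_0^2$ and $p=\widetilde p-2\lambda w_0e_0$.

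These functions have period $2/\lambda$, because $q(w_0)-\lambda w_0^2$, $b_0-2\lambda w_0$, $\sigma_0$ and $T$ do. On a bounded interval, the $j$-th term of $\widetilde\phi$ has Hölder constant $O(\lambda^{-j(1-\alpha)})$, and $\widetilde p$ is a uniform limit of step functions. This proves (i) and (ii). □

We now bend the graph into a closed curve.

**Proposition 4.2.** *Let $d\ge3$, $\frac12\le\alpha<1-\frac1d$ and $\delta>0$. There are $2\pi$-periodic maps $v,\theta:\mathbb R\to\mathbb R^{d+1}$ such that $v$ is $\alpha$-Hölder, $\theta$ is Riemann integrable with mean zero, and*

$$\|\theta(s)-e^{is}\|\le\delta,\qquad\langle\theta(s),v(s)-v(t)\rangle\ge|s-t|_{\mathbb T}\qquad(s,t\in\mathbb R). \tag{4.4}$$

*Proof.* Apply Lemma 4.1 with $\lambda\ge\max\{5,2\pi/\delta\}$, and write $w=(w_0,w')$ and $p=(p_0,p')$. We may assume that $p'$ has mean zero: subtract its mean $\bar p'$ from $p'$, and subtract $\langle\bar p',w'\rangle$ from $\phi$.

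For small $\epsilon>0$, put $r=1-\epsilon\phi$ and $b=\epsilon p_0/(\pi r)$, and define

$$v=(re^{i\pi w_0},w'),\qquad\theta=\big((1+ib)e^{i\pi w_0},\epsilon p'\big).$$

Both maps have period $2$, and $\|\theta(s)-e^{i\pi s}\|\le\pi/\lambda+C\epsilon\le\delta$. A shift by $2/\lambda$ multiplies the complex component of $\theta$ by $e^{2\pi i/\lambda}\ne1$. Hence $\theta$ has mean zero.

Let $|t-s|\le1$ and $\omega=\pi(w_0(t)-w_0(s))$, so that $|\omega|\le3\pi/2$. Direct computation gives

$$\begin{aligned}\langle\theta(s),v(s)-v(t)\rangle={}&\epsilon\big[\phi(t)-\phi(s)-\langle p(s),w(t)-w(s)\rangle\big]\\&+r(t)(1-\cos\omega)+b(s)\big(r(s)\omega-r(t)\sin\omega\big).\end{aligned}$$

The first term is at least $\epsilon c|t-s|-\epsilon\lambda\omega^2$. The second is at least $c'\omega^2$. The third has absolute value at most $C\epsilon\omega^2+C\epsilon^2|t-s|^{2\alpha}$. Here $c,c',C$ are independent of $\epsilon$.

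Since $2\alpha\ge1$, the sum is at least $\epsilon c|t-s|/2$ for small $\epsilon$. Finally, replace $s$ by $s/\pi$ and multiply $v$ by a large constant. □

### 4.2. Divergence below the critical exponent

**Theorem 4.3.** *Let $n\ge5$, $0<\alpha<\alpha_n$ and $H>0$, and let $\psi$ be admissible. There are compact convex sets $K$ and $\mathcal C$, with $\dim\mathcal C=2$, and a map $m:\mathcal C\to\mathbb R^n$ such that:*

*(i) $\|m(x)-m(x')\|\le H\|x-x'\|^\alpha$ for all $x,x'\in\mathcal C$;*

*(ii) with $\mathcal G=0$, conditions (H1)–(H4) and (S) hold, and $\mathcal M\cap\mathcal C=\varnothing$;*

*(iii) for some starting point in $\mathcal M$ and every choice of $\{\gamma_k\}$, the cluster sets of $\{y^k\}$ and $\{x^k\}$ in Algorithm 3.1 are simple closed curves.*

*Proof.* We construct $K$ and the orbit first, and define $m$ at the end. The set $\mathcal C$ will be fixed while the Hölder constant tends to zero, so we may assume $\alpha\ge\frac12$.

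The algorithm is unaffected by affine changes of variables and by adding an affine function to $\psi$. We may therefore assume that

$$0\in\operatorname{int}\mathcal D,\qquad\nabla\psi(0)=0,\qquad\nabla^2\psi(0)=\mathrm{Id}.$$

Let $\Psi$ be the $C^1$ inverse of $\nabla\psi$ near $0$. Regard $\mathbb C\subset\mathbb R^{n-1}\subset\mathbb R^n$ as coordinate subspaces, and let $\Pi$ be the orthogonal projection onto $\mathbb C$.

For a small $h>0$, put $y^*=-he_n$ and $x_*=\Psi(he_n)$, where $e_n$ is the last basis vector. Strict monotonicity of $\nabla\psi$ gives $\langle x_*,e_n\rangle>0$. Choose $r>0$ such that

$$\mathcal C=x_*+\{\zeta\in\mathbb C:|\zeta|\le r\}\qquad\text{and}\qquad[y^*,0]+B(0,2r)$$

are disjoint subsets of $\operatorname{int}\mathcal D$. Put $U=[y^*,0]+B(0,r)$.

Let $\delta\le1/24$ be a small absolute constant, specified in Step 3. Take $v,\theta:\mathbb R\to\mathbb R^{n-1}$ from Proposition 4.2 with $d=n-2$. Last, choose $\varepsilon>0$ sufficiently small. The constants below do not depend on $\varepsilon$.

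**Step 1: the limit curve and the body.** The function $z\mapsto d_\psi(y^*,\Psi(z))$ has gradient $\Psi(z)-y^*$, which equals $he_n$ at $0$. Its level set through $0$ is thus locally the graph of a $C^1$ function $f$ of the first $n-1$ coordinates, with $f(0)=0$ and $\nabla f(0)=0$.

The function $g(s)=i-\int_0^s\theta$ is periodic, since $\theta$ has mean zero. Define

$$z(s)=\big(\varepsilon g(s),f(\varepsilon g(s))\big),\qquad\nu(s)=\big(\theta(s),\langle\nabla f(\varepsilon g(s)),\theta(s)\rangle\big),\qquad y(s)=\Psi(z(s)).$$

Then $z$ is Lipschitz, $\dot z=-\varepsilon\nu$ almost everywhere, and $\nu(s)$ is tangent to the level set at $z(s)$ for every $s$. For small $\varepsilon$, it follows that

$$\langle\nu(s),y(s)-y^*\rangle=0,\qquad\|\nu(s)-e^{is}\|\le2\delta,\qquad\|y(s)-y(t)\|\le2\varepsilon|s-t|_{\mathbb T}. \tag{4.5}$$

Put $u(s)=y(s)+8\varepsilon v(s)$ and

$$K=\{a\in U:\langle\nu(t),a-y^*-8\varepsilon v(t)\rangle\le0\text{ for all }t\}.$$

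By (4.4) and (4.5),

$$\langle\nu(t),u(s)-y^*-8\varepsilon v(t)\rangle=\langle\nu(t),y(s)-y(t)\rangle-8\varepsilon\langle\theta(t),v(t)-v(s)\rangle\le-4\varepsilon|s-t|_{\mathbb T},$$

and the left side vanishes at $t=s$. Since $u(s)\in U$ for small $\varepsilon$, we get

$$u(s)\in K,\qquad\nu(s)\in N_K(u(s)). \tag{4.6}$$

Let $\bar v$ be the mean of $v$. Averaging (4.4) shows that $y^*+8\varepsilon\bar v\in\operatorname{int}U$ satisfies all the inequalities defining $K$ with a uniform positive margin. Hence $\operatorname{int}K\ne\varnothing$.

**Step 2: the orbit.** Choose $0=s_0<s_1<\cdots\to\infty$, and put $\widehat\nu=\nu(s_{k+1})$ on $(s_k,s_{k+1}]$. We require the gaps $t_k=s_{k+1}-s_k$ to be nonincreasing, with

$$t_k\le\delta e^{-s_k},\qquad\int_s^\infty\|\widehat\nu-\nu\|\le\delta e^{-s}\quad(s\ge0).$$

Since $\nu$ is Riemann integrable, it suffices to cut each interval $[j,j+1]$ into sufficiently many equal parts. Note that $\|\widehat\nu(t)-e^{it}\|\le3\delta$. Define

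$$E(s)=\int_s^\infty\big((1+e^{-t})\widehat\nu(t)-\nu(t)\big)\,dt,\qquad Z=z+\varepsilon E,\qquad y^k=\Psi(Z(s_k)).$$

Then

$$\dot Z(s)=-\varepsilon(1+e^{-s})\widehat\nu(s)\ \text{ a.e.},\qquad\big\|E(s)-\tfrac{1+i}2e^{(i-1)s}\big\|\le4\delta e^{-s}. \tag{4.7}$$

Thus $\nabla\psi(y^k)-\nabla\psi(y^{k+1})$ is a positive multiple of $\nu(s_{k+1})$. Put $m_k=y^{k+1}-u(s_{k+1})$, so that $\|m_k\|\le C\varepsilon$. By (4.6),

$$y^{k+1}\in m_k+K,\qquad\nabla\psi(y^k)-\nabla\psi(y^{k+1})\in N_{m_k+K}(y^{k+1}). \tag{4.8}$$

We check that $y^*\in m_k+K$. Write $s=s_{k+1}$ and $\xi=y^{k+1}-y(s)$. Since $D\Psi$ is continuous and $D\Psi(0)=\mathrm{Id}$, (4.7) gives, for small $\varepsilon$,

$$\big\|\xi-\varepsilon\tfrac{1+i}2e^{(i-1)s}\big\|\le5\delta\varepsilon e^{-s}.$$

Hence, for all $t$,

$$\langle\nu(t),\xi\rangle\ge\varepsilon e^{-s}\big(\tfrac12-|s-t|_{\mathbb T}-12\delta\big)\ge-\varepsilon|s-t|_{\mathbb T}.$$

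The point $a=y^*-m_k=y^*+8\varepsilon v(s)-\xi$ lies in $U$. By (4.4), it satisfies

$$\langle\nu(t),a-y^*-8\varepsilon v(t)\rangle\le-8\varepsilon|s-t|_{\mathbb T}+\varepsilon|s-t|_{\mathbb T}\le0 .$$

So $a\in K$, as required.

**Step 3: separation of the orbit.** On $[0,\infty)$, consider the bounded metric

$$\rho(s,t)=|s-t|_{\mathbb T}+|e^{-s}-e^{-t}| .$$

The planar spiral $\chi(s)=e^{is}(i+\frac{1+i}2e^{-s})$ is bi-Lipschitz for $\rho$, with absolute constants. The upper bound is clear. For the lower bound, the identity $|\chi(s)|^2=1+e^{-s}+e^{-2s}/2$ shows that $e^{-s}$, and therefore also $e^{is}$, is a Lipschitz function of $\chi(s)$.

Put $F=Z/\varepsilon-\chi$ and $F_\infty(s)=z(s)/\varepsilon-ie^{is}$. Since $\dot\chi=-(1+e^{-s})e^{is}$, both functions are $6\delta$-Lipschitz in the usual sense. Moreover, $F_\infty$ is periodic and $\|F(s)-F_\infty(s)\|\le4\delta e^{-s}$.

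It follows that $\|F(s)-F(t)\|\le12\delta\rho(s,t)$. This is immediate if $|s-t|\le\pi$. If $t>s+\pi$, compare with $F_\infty$ and use $e^{-s}-e^{-t}\ge\frac23e^{-s}$. For a sufficiently small absolute $\delta$, we conclude that

$$c\varepsilon\rho(s,t)\le|\Pi Z(s)-\Pi Z(t)|\le\|Z(s)-Z(t)\|\le C\varepsilon\rho(s,t). \tag{4.9}$$

**Step 4: the translation.** The restriction of $\Pi\nabla\psi$ to $\mathcal C$ is Lipschitz, sends $x_*$ to $0$, and has positive definite derivative. By the inverse function theorem, for small $\varepsilon$ there are $x^k\in\mathcal C$ with $\Pi\nabla\psi(x^k)=\Pi Z(s_k)$. Then $x^k=Py^k$ by (2.2), and (4.9) gives

$$\|x^k-x^l\|\ge c\varepsilon\rho(s_k,s_l). \tag{4.10}$$

For $k<l$, we have $\rho(s_k,s_l)\ge\min\{t_k,\frac23e^{-s_k}\}=t_k$. Therefore

$$\rho(s_{k+1},s_{l+1})\le\rho(s_k,s_l)+2t_k+2t_l\le5\rho(s_k,s_l).$$

Using (4.5), (4.9), (4.10) and the Hölder continuity of $v$, we obtain

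$$\|m_k-m_l\|\le C\varepsilon\,\rho(s_{k+1},s_{l+1})^\alpha\le C\varepsilon^{1-\alpha}\|x^k-x^l\|^\alpha .$$

By McShane's theorem [18], a real $\alpha$-Hölder function on a subset of a metric space extends to the whole space with the same constant. Extend each coordinate of $x^k\mapsto m_k$ to $\mathcal C$. Then compose with the Euclidean projection onto the closed convex hull of $\{m_k\}$. The resulting map $m$ satisfies $m(x^k)=m_k$ and has Hölder constant $O(\varepsilon^{1-\alpha})$. This proves (i).

The values of $m$ lie in the closed convex set $(y^*-K)\cap B(0,r)$. Hence $y^*\in\mathcal Q(x)$ for all $x$, and $\mathcal M\subset[y^*,0]+B(0,2r)$. This proves (ii).

For $\mathcal G=0$, (4.8) is exactly (3.1), whatever $\gamma_k$ is. So the algorithm started at $y^1\in\mathcal M$ follows the constructed orbit. Since $s_k\to\infty$, $t_k\to0$ and $E(s_k)\to0$, the two cluster sets are $y([0,2\pi])$ and its image under $P$. Passing to the limit in (4.10) gives $\|Py(s)-Py(t)\|\ge c\varepsilon|s-t|_{\mathbb T}$, so both closed curves are simple. This proves (iii). □

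### 4.3. Divergence without the Slater condition

The last example shows that case (a) of Theorem 3.3 is also sharp.

**Example 4.4.** *Let $n\ge3$, $\psi=\frac12\|\cdot\|^2$ and $\bar\gamma>0$. There is a problem satisfying (H1)–(H4), with $K$ and $\mathcal C$ compact, $m$ Lipschitz and $\mathcal M\cap\mathcal C=\varnothing$, that has the following property. From some starting point in $\mathcal M$, and for all parameters $\gamma_k\in(0,\bar\gamma]$, both $\{y^k\}$ and $\{x^k\}$ have a circle as their cluster set.*

*Proof.* It suffices to treat $n=3$. For larger $n$, multiply $K$ by $[-1,1]^{n-3}$, append zero coordinates to $\mathcal C$ and $m$, and let $\mathcal G$ ignore the new coordinates.

Write points as $(\zeta,h)\in\mathbb C\times\mathbb R$, and let $\mathcal L=\{|\zeta|\le h\}$ be the Lorentz cone. Put

$$f(\zeta,h)=\bar\gamma\max\{|\zeta|-h,0\},\qquad\mathcal G(y,z)=f(z)-f(y),$$

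$$K=-\{(\zeta,h)\in\mathcal L:h\le3\},\qquad\mathcal C=\{|\zeta|\le2\}\times\{4\}.$$

For $1\le r\le2$, define

$$r^+=2-\frac1r,\qquad\omega=2\arcsin\frac{r-1}{\sqrt{r(3r-1)}},\qquad b=(1+r^+)e^{i\omega}-r .$$

With $D=r-r^+=(r-1)^2/r$, we have

$$|b|^2=(1-D)^2+4r(1+r^+)\sin^2(\omega/2)=(1+D)^2 .$$

Set $m(\zeta,4)=(2\zeta,2)$ for $|\zeta|\le1$, and

$$m(re^{i\varphi},4)=r^+(e^{i(\varphi+\omega)},1)+(be^{i\varphi},|b|)\qquad(1\le r\le2).$$

The two smooth formulas agree at $r=1$, so $m$ is Lipschitz. Its values lie in $\mathcal L$ and have height at most $3$. Thus $0\in\mathcal Q(x)$ for all $x$, and $0\in S^*$ because $0$ minimizes $f$. Also $\mathcal M\subset\{h\le3\}$ is disjoint from $\mathcal C$.

Let $y=r(e^{i\varphi},1)$ and $y^+=r^+(e^{i(\varphi+\omega)},1)$. Then $Py=(re^{i\varphi},4)$ and $y^+-m(Py)=-(be^{i\varphi},|b|)\in K$. Furthermore,

$$y-y^+=(e^{i(\varphi+\omega)},-1)+(-be^{i\varphi},|b|).$$

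The first summand lies in $\gamma_k^{-1}\partial f(y^+)$, since $\gamma_k\le\bar\gamma$. The second lies in $\mathcal L$ and is orthogonal to $y^+-m(Py)$, so it is normal to $K\subset-\mathcal L$ at that point. Hence one step of Algorithm 3.1 sends $y$ to $y^+$.

Start with $r_0=3/2$. Such a starting point lies in $\mathcal M$, being the successor of a point with $r=2$. Then $r_k=1+1/(k+2)$ and $\omega_k\sim\sqrt2/k$. The radii tend to $1$, while the angular steps tend to zero and have infinite sum. Both cluster sets are therefore unit circles. □

**Remark 4.1.** In Theorem 4.3 and Example 4.4, the set $\mathcal M$ is compact and $\mathcal Q$ is continuous in the Hausdorff metric. Hence assumptions (P1)–(P5) and the M-continuity required in [8] hold, and $S^*\ne\varnothing$. Strict monotonicity in [8, Corollary 3.5] therefore cannot be replaced by monotonicity alone.

## 5. Conclusion

We studied the two methods of [8] on monotone moving-set problems satisfying (H1)–(H4). Under the Slater condition (S), continuity of the translation guarantees convergence exactly when $n\le4$. For $n\ge5$, again under (S), Hölder continuity with exponent $\alpha\in(0,1]$ guarantees convergence exactly when $\alpha\ge(n-3)/(n-2)$. The threshold is the same for every admissible kernel and every bounded sequence of positive regularization parameters.

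Without (S), convergence is guaranteed for $n\le2$, and for the Euclidean kernel this bound is sharp even with a Lipschitz translation. We have not extended the latter example to other kernels. Kernels with a degenerate Hessian, and constraint sets that reach the boundary of the kernel's domain, also remain to be studied.
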